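# The Degrees of Freedom of Sum of Squares Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sum of squares estimator of Curmei and Hall fits a polynomial of degree $d$ in $n$ variables whose convexity over a box is certified with multipliers of degree $2r$. We ask how many of its roughly $n^d$ coefficients are effectively free. For every fixed $d\ge3$ and all $d\le r\le n$, the statistical dimension of its feasible cone is $n^{d/2+1}r^{d/2-1}$, up to logarithmic factors. The cone of all polynomials that are convex over the box has statistical dimension of order $n^d$. Thus, in high dimension, the regularization comes from the certificate, and convexity alone saves only a constant factor. As a consequence, the estimator learns quartics certified at a fixed level from about $n^3$ samples, while any method needs order $n^4$ samples to learn all convex quartics. The main step is to show that a random restriction of any positive semidefinite matrix function on the discrete cube is exponentially close to a sum of squares of low degree. This also gives a sum of squares lower bound for random tensors that is optimal, up to logarithms, at every level.

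**Keywords:** Convex regression, sum of squares hierarchy, statistical dimension, sample complexity, random tensors

## 1 Introduction

Let $B=[-1,1]^n$ and let $P_{n,d}$ be the space of polynomials in $n$ variables of degree at most $d$. We equip it with the norm $\|\cdot\|$ of $L^2$ for the uniform distribution on $B$. Given data $(X_i,Y_i)\in B\times\mathbb R$, $i=1,\dots,m$, we consider least squares over the following cones, where $H_g$ is the Hessian of $g$.

**Definition 1** (Convex and certified polynomials). The cone $\mathcal C_\infty$ consists of the $g\in P_{n,d}$ that are convex over $B$. The cone $\mathcal C_r\subseteq\mathcal C_\infty$ consists of the $g\in P_{n,d}$ such that
$$H_g(x)=S_0(x)+\sum_{i=1}^n(1-x_i^2)S_i(x),\tag{1}$$
where $S_i=V_i^TV_i$ for polynomial matrices $V_i$ of degree at most $r$.

These cones are closed and convex. A minimizer $\tilde g_{m,d,r}$ of $\sum_i(Y_i-g(X_i))^2$ over $\mathcal C_r$ is a *sum of squares estimator* (SOSE) of level $r$, as defined by Curmei and Hall [12].

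The cone $\mathcal C_r$ was introduced because least squares over $\mathcal C_\infty$ is NP-hard for $d\ge3$. But [12, Section 4.1] also suggests reading $r$ as a regularization parameter. Moreover, in [12, Table 3], a polynomial with 462 coefficients is fitted accurately from 100 points under sum of squares (sos) shape constraints. This leads to our question: *how many degrees of freedom does the SOSE have, and are the others removed by the shape constraint or by its certificate?* We count degrees of freedom in the usual way for cones.

**Definition 2** (Statistical dimension [2]). For a closed convex cone $\mathcal C\subseteq P_{n,d}$, let $\delta(\mathcal C)=E\|\Pi_{\mathcal C}\gamma\|^2$. Here $\gamma$ is a standard Gaussian vector in $P_{n,d}$ and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$.

For a subspace, $\delta$ is the dimension. We determine $\delta(\mathcal C_r)$, up to logarithms, along the whole hierarchy.

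### 1.1 Literature Review

Three bodies of work are relevant.

The first concerns convex regression. Consistency of the SOSE is proved in [12], and risk bounds for least squares over all convex functions are proved in [17]. Optimal convergence rates in $r$ for sos certificates on the box were recently announced in [26]. All of these treat $n$ as fixed. In [1], convex polynomial regression is regularized by explicitly removing interactions between variables.

The second concerns the size of cones. Blekherman compared the volumes of nonnegative and sos forms [7], and used the large volume of the cone of convex forms to show that some are not sos [8]. These results are analogues of the two ends of our hierarchy, and Proposition 2.2 is in their spirit. They do not cover multipliers, whose high-degree terms cancel in (1). Trade-offs between computation and sample size for *outer* relaxations appear in [5, 11]. The cones $\mathcal C_r$ are inner approximations, so for them a cheaper program has fewer degrees of freedom.

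The third concerns sos bounds on random tensors. Certificates at level $r$ are constructed in [6, 16, 25], and related spectral methods in [14, 28]. We adapt these constructions to (1), which allows only certificates that are quadratic in the direction in which the Hessian is tested. The lower bounds that we know of [15, 24] use pseudo-calibration [4] and an analysis of graph matrices. They lose a factor $n^{\epsilon}$ at level $n^{c\epsilon}$, for an unspecified $c>0$, and so do not identify the exponent of $r$. We keep the pseudo-calibration functional and replace its analysis by Lemma B.1. The idea of approximating a positive semidefinite function by low-degree squares under a random restriction is due to Lee, Raghavendra and Steurer [19]. Their degree is polynomial in the inverse of the error, whereas ours is nearly linear in its logarithm.

### 1.2 Outline and Contributions

Section 2 gives the statistical dimensions of $\mathcal C_r$ and $\mathcal C_\infty$. Section 3 derives prediction bounds for the SOSE, including when there are far fewer observations than coefficients. The longer proofs are in Appendices A to C.

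Throughout, $d\ge3$ is fixed and $n$ is large enough in terms of $d$. The positive constants $c,C$ depend only on $d$ and may change from line to line. We write $a\lesssim b$ for $a\le C(\log n)^Cb$, and we set
$$\Delta:=n^{d/2+1}r^{d/2-1}.$$

## 2 Statistical Dimension as a Function of $r$

### 2.1 Review of Gaussian Widths

The Gaussian width of a bounded set $Z$ is $w(Z)=E\sup_{z\in Z}\langle\gamma,z\rangle$. If $Z$ is the intersection of a cone $\mathcal C$ with the unit ball, the supremum equals $\|\Pi_{\mathcal C}\gamma\|$, which has variance at most one. Hence $w(Z)^2\le\delta(\mathcal C)\le w(Z)^2+1$.

We use the following standard facts, along with symmetrization and contraction; see [18].

- For a linear map $A$, $w(AZ)\le\|A\|w(Z)$ (Sudakov–Fernique).
- A set containing $e^h$ points at pairwise distance at least $t$ has width at least $ct\sqrt h$ (Sudakov).
- Any seminorm of a centered Gaussian vector with covariance $\preceq t^2I$ has mean at most $t$ times its mean at $\gamma$.

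For a function $p=\sum_e\hat p(e)z^e$ on the discrete cube, hypercontractivity [22, Chapter 9] gives
$$\|p\|_q^2\le\sum_e(q-1)^{|e|}\hat p(e)^2\quad(q\ge2),\qquad\|p\|_2\le e^{\deg p}\|p\|_1.\tag{2}$$

### 2.2 Main Results

**Theorem 2.1.** *For all $d\le r\le n$,*
$$c\,\Delta/\sqrt{\log n}\ \le\ \delta(\mathcal C_r)\ \le\ C(\log n)^C\Delta .$$

**Proposition 2.2.** *The unit ball of $\mathcal C_\infty$ contains $\exp(cn^d)$ polynomials at pairwise distance at least $c$. In particular, $cn^d\le\delta(\mathcal C_\infty)\le Cn^d$.*

At a fixed level, cubics, quartics and sextics thus have about $n^{5/2}$, $n^3$ and $n^4$ degrees of freedom. At $r=n$ we have $\Delta=n^d$, so higher levels add at most a logarithmic factor.

For the proofs, choose $d$ disjoint blocks of $b=\lfloor n/d\rfloor$ variables. Let $\mathcal T$ be the span of the $b^d$ monomials that take one variable from each block. These monomials are orthogonal and have norm $3^{-d/2}$. The polynomial $q_0=|x|^2-n/3$ is orthogonal to $\mathcal T$ and satisfies $\|q_0\|^2\le n$.

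*Proof of Proposition 2.2.* Consider the $T\in\mathcal T$ with coefficients $\pm1$. By Hoeffding's inequality and a net argument, at least half of them have norm at most $C\sqrt n$ as multilinear forms on Euclidean unit vectors. For these, $\|H_T(x)\|_{\rm op}\le Cn^{(d-1)/2}$ on $B$. Hence $cn^{-d/2}(T+Cn^{(d-1)/2}q_0)$ lies in the unit ball of $\mathcal C_\infty$. A greedy choice yields $\exp(cn^d)$ such $T$, any two of which differ in at least a quarter of their coefficients. Sudakov's inequality gives the lower bound on $\delta$, and $\dim P_{n,d}$ gives the upper bound. □

Theorem 2.1 rests on two lemmas. For $T\in\mathcal T$, let
$$\lambda(T)=\min\{\lambda\ge0:T+\lambda q_0\in\mathcal C_r\}.$$
This function is sublinear. It is also even, as we see by changing the sign of one block.

**Lemma 2.3.** *Let $d\le r\le n$. Then $\lambda$ is finite, and for a standard Gaussian $T\in\mathcal T$,*
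$$E\lambda(T)^2\le Cn^{2d-1}\sqrt{\log n}/\Delta.$$

Let $\Sigma_{s,r}$ be the set of functions on $\{\pm1\}^s$ that are sums of squares of polynomials of degree at most $r$. Define
$$K_{s,r}=\{p:\ \deg p\le d,\ Ep=0,\ 1+p\in\Sigma_{s,r}\}\subset L^2(\{\pm1\}^s).$$

**Lemma 2.4.** *For $d\le r\le s$, we have $w(K_{s,r})\le C(\log s)^Cs^{d/4}r^{d/4-1/2}$.*

These lemmas are proved in Appendices A and B.

*Proof of Theorem 2.1.* **Lower bound.** Let $T$ be the component of $\gamma$ in $\mathcal T$, and let $g=T+\lambda(T)q_0\in\mathcal C_r$. As $\langle\gamma,q_0\rangle$ is independent of $T$, we have $E\langle\gamma,g\rangle=b^d$. Also $\langle\gamma,g\rangle\le\|\Pi_{\mathcal C_r}\gamma\|\|g\|$. By Cauchy–Schwarz,
$$b^{2d}\le\delta(\mathcal C_r)\big(b^d+nE\lambda(T)^2\big).$$
Now apply Lemma 2.3 and $\Delta\le n^d$.

**Upper bound.** The cone $\mathcal C_r$ is invariant under adding affine functions, and these contribute $n+1$ to $\delta$. We therefore consider only $g$ orthogonal to the affine functions.

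Two applications of the Poincaré inequality on $B$ give $E\|H_g\|_F^2\ge c\|g\|^2$. The univariate polynomials $g_i=E[g\mid x_i]$ are orthogonal, and $|E\partial_i^2g|=|Eg_i''|\le C\|g_i\|$. Hence
$$E\|H_g\|_F^2\ge c\|g\|^2,\qquad|E\operatorname{tr}H_g|\le C\sqrt n\,\|g\|.\tag{3}$$

Take $L=\lceil C\log n\rceil$ and $s=n(L+2)$ independent signs $z_{ij}$. Put
$$x_i=\sum_{j=1}^L2^{-j}z_{ij},\qquad y_i=z_{i,L+1}+z_{i,L+2},\qquad\Phi g=y^TH_g(x)y.$$
The point $x$ is uniform on the centers of a grid of mesh $2^{1-L}$ in $B$. All derivatives of $g$ are bounded on $B$ by $n^C\|g\|$. So, for a large enough constant in $L$, (3) also holds on the grid.

The function $\Phi g$ has degree at most $d$ in $z$, and $E\Phi g=2E\operatorname{tr}H_g$. A direct computation gives $\operatorname{Var}_y(y^THy)\ge4\|H\|_F^2$ for symmetric $H$. Therefore
$$\|\Phi g-E\Phi g\|_2\ge c\|g\|.\tag{4}$$
On the discrete cube,
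$$1-x_i^2=1-(1-2^{-L})^2+\sum_{j<l\le L}2^{-j-l}(z_{ij}-z_{il})^2 .$$
Thus $g\in\mathcal C_r$ implies $\Phi g\in\Sigma_{s,r+2}$. If also $\|g\|\le1$, then $\Phi g-E\Phi g\in C\sqrt n\,K_{s,r+2}$. By (4), Sudakov–Fernique and Lemma 2.4, the set of such $g$ has width at most $C\sqrt n\,w(K_{s,r+2})\lesssim\sqrt\Delta$. □

## 3 Sample Size of the Sum of Squares Estimator

We now specify how the data are generated.

**Assumption 1.** The vectors $X_1,\dots,X_m$ are independent and uniform on $B$.

**Assumption 2.** We have $Y_i=f(X_i)+\sigma\xi_i$, where the $\xi_i$ are standard Gaussians, independent of each other and of the $X_i$.

Set
$$\rho^2=\frac\Delta m\Big(1+\frac{n^{d-1}}m\Big).$$

**Theorem 3.1.** *Let $d\le r\le n$ and $f\in\mathcal C_r$, and let Assumptions 1 and 2 hold. There is a constant $C$ such that, if $\rho\le(\log n)^{-C}$, the following hold with probability at least $0.9$.*

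*(i) An SOSE exists, and every SOSE satisfies*
$$\|\tilde g_{m,d,r}-f\|^2\lesssim\sigma\rho\|f\|+\rho^2(\sigma^2+\|f\|^2).$$

*(ii) If $f$ is affine and $m\ge n^{d-1}$, every SOSE satisfies*
$$\sigma^2\Delta/m\lesssim\|\tilde g_{m,d,r}-f\|^2\lesssim\sigma^2\Delta/m.$$

**Proposition 3.2.** *Under Assumptions 1 and 2, if $m\le c\sigma^2n^d$, then every estimator $\hat f$ has $E\|\hat f-f\|^2\ge c$ for some $f\in\mathcal C_\infty$ with $\|f\|\le1$.*

The proofs are in Appendix C.

**Remark 3.1.** Take $\sigma=1$ and $\|f\|\le1$, and ignore logarithms. The SOSE is accurate once $m\gg\max\{\Delta,\sqrt{\Delta n^{d-1}}\}$. This is polynomially smaller than the number of coefficients whenever $r\le n^{1-\epsilon}$. If $\Delta\ge n^{d-1}$, which always holds for $d=3$ and $d=4$, the condition is $m\gg\Delta$, and (ii) gives the order of the error throughout that range. For $d\ge5$ and small $r$, we do not know whether $m\gg\Delta$ suffices.

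**Remark 3.2.** The saving requires $f$ to be certified at level $r$. By Proposition 3.2, it cannot extend to all convex $f$.

## A Proof of Lemma 2.3

The use of symmetric tensor powers follows [6, 14], and the transposition in Step 1 follows [16]. The bound on Wick terms in Step 2 adapts an argument from [9, 13].

After rescaling, the coefficients of $T$ are independent standard Gaussians. Put $k=d-2$ and $\ell=\lfloor r/2\rfloor$. The Hessian of $T$ has zero diagonal blocks. Each off-diagonal block has the form
$$\Gamma(x)_{jl}=\sum_IT_{Ilj}\,x_I,$$
where $I=(i_1,\dots,i_k)$ picks one variable from each of the other $k$ blocks and $x_I=x_{i_1}\cdots x_{i_k}$.

We will find $\mu>0$ such that $\mu^2I-\Gamma^T\Gamma$ has a representation as in (1), and
$$E\mu^2\le Cn^{1+3k/2}\ell^{-k/2}\sqrt{\log n}.\tag{5}$$
This suffices. Indeed, the right side of (5) is at most $Cn^{2d-1}\sqrt{\log n}/\Delta$, and we can sum the identity
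$$2y'^T\Gamma y+\mu(|y|^2+|y'|^2)=\mu^{-1}|\mu y'+\Gamma y|^2+\mu^{-1}\big(\mu^2|y|^2-|\Gamma y|^2\big)$$
over all pairs of blocks.

**Step 1: a spectral certificate.** Let $u=(u_0,x/\sqrt n)$ lie on the unit sphere of $\mathbb R^{n+1}$. Let $\mathcal H_t$ be the space of symmetric tensors of order $t$ over $\mathbb R^{n+1}$. Define $A_i:\mathcal H_t\to\mathcal H_{t-1}$ by $A_iu^{\otimes t}=\sqrt t\,u_iu^{\otimes(t-1)}$. These are the usual annihilation operators. On $\mathcal H_t$ they satisfy $\sum_iA_i^*A_i=t$ and $\sum_iA_iA_i^*=n+1+t$.

Let $h=\lfloor k/2\rfloor$, $h'=\lceil k/2\rceil\le\ell$ and $\ell'=\ell-h'+h$. Set
$$X_I=A_{i_1}^*\cdots A_{i_h}^*A_{i_{h+1}}\cdots A_{i_k}:\mathcal H_\ell\to\mathcal H_{\ell'}.$$
Then
$$\sum_IX_I^*X_I\preceq\alpha:=(2n)^h\ell^{h'},\qquad\sum_IX_IX_I^*\preceq\beta:=(2n)^{h'}\ell^h,\qquad\alpha\le\beta.$$
With $v=u^{\otimes\ell}$ and $v'=u^{\otimes\ell'}$, we have $\langle v',X_Iv\rangle=\kappa u_I$, where $\kappa\ge c\ell^{k/2}$ does not depend on $I$ or $u$.

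Define
$$Y_j=\sum_{I,l}T_{Ilj}\,X_I\otimes e_l:\mathcal H_\ell\to\mathcal H_{\ell'}\otimes\mathbb R^b,\qquad Z=\sum_{j=1}^bY_j\otimes Y_j^*.$$
Let $\phi=v\otimes(v'\otimes y)$ and $\psi=(v'\otimes y)\otimes v$. Then $\langle\psi,Z\phi\rangle=\kappa^2n^{-k}|\Gamma y|^2$. Separating the expectation over $T$ gives
$$n^{-k}|\Gamma y|^2=\kappa^{-2}\langle\psi,(Z-EZ)\phi\rangle+b\sum_Iu_I^2|y|^2 .$$

The quadratic form $\frac12\|Z-EZ\|(|\phi|^2+|\psi|^2)-\langle\psi,(Z-EZ)\phi\rangle$ is positive semidefinite in $(\phi,\psi)$. On the sphere, $|\phi|^2=|\psi|^2=|y|^2$, and $1-\sum_Iu_I^2=|u|^{2k}-\sum_Iu_I^2$ is a sum of squares. So, with
$$\mu^2=n^k\big(b+\kappa^{-2}\|Z-EZ\|\big),$$
the function $\mu^2|y|^2-|\Gamma y|^2$ is, on the sphere, a sum of squares of polynomials that are linear in $y$ and of degree at most $2\ell\le r$ in $u$.

Using $u_0^2=\frac1n\sum_i(1-x_i^2)$, write each of these polynomials as $p_0(x,y)+u_0p_1(x,y)$. Averaging its square over the sign of $u_0$ gives $p_0^2+\frac1n\sum_i(1-x_i^2)p_1^2$. The resulting identity holds for $|x|^2\le n$, hence identically, and it has the form (1).

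To obtain (5), it remains to prove
$$E\|Z-EZ\|\le Cn\sqrt{\alpha\beta\log n}.\tag{6}$$

**Step 2: the norm bound.** Let $T'$ be an independent copy of $T$, and let $Z'=Z(T,T')=\sum_jY_j(T)\otimes Y_j(T')^*$. With $T_\pm=(T\pm T')/\sqrt2$,
$$Z(T,T)-Z(T',T')=Z(T_+,T_-)+Z(T_-,T_+).$$
Jensen's inequality then gives $E\|Z-EZ\|\le2E\|Z'\|$.

By Wick's formula,
$$E\operatorname{tr}\big(Y_{j_1}^*Y_{j_2}\cdots Y_{j_{2p-1}}^*Y_{j_{2p}}\big)=\sum_\pi b^{o(\pi)}\operatorname{tr}W_\pi.\tag{7}$$
Here $\pi$ ranges over the pairings of $\{1,\dots,2p\}$ that match equal indices $j$. The number $o(\pi)$ counts the cycles formed by $\pi$ together with the pairing $\{1,2\},\{3,4\},\dots$. The operator $W_\pi$ is the sum of $X_{I_1}^*X_{I_2}\cdots X_{I_{2p}}$ over all indices that agree on the pairs of $\pi$.

We factor $W_\pi$ from right to left, with one auxiliary tensor factor for each pair. Write $U_I$ for the letter, $X_I$ or $X_I^*$, at a given position.

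- At the right end of a pair, apply $\zeta\mapsto\sum_IU_I\zeta\otimes e_I$, which has norm $\|\sum_I U_I^*U_I\|^{1/2}$.
- At the left end, apply $\sum_I\zeta_I\otimes e_I\mapsto\sum_IU_I\zeta_I$, which has norm $\|\sum_I U_IU_I^*\|^{1/2}$.

Every factor has norm at most $\sqrt\beta$. In each cycle, the rightmost position is a right end carrying $X_I$, and the leftmost is a left end carrying $X_I^*$. These two factors have norm at most $\sqrt\alpha$. Hence $\|W_\pi\|\le\beta^p(\alpha/\beta)^{o(\pi)}$.

Let $M=\dim\mathcal H_\ell$ and $L=\lceil b\alpha/\beta\rceil$. Then $c\ell\le L\le b$ and $L\le Cn\alpha/\beta$. Let $\Xi,\Xi'$ be independent $L\times b$ standard Gaussian matrices. By Wick's formula again, (7) is at most
$$M\beta^p\,E\prod_{i=1}^p(\Xi^T\Xi)_{j_{2i-1}j_{2i}}$$
in absolute value. We apply this to both tensor factors of $Z'$, shifting the second trace cyclically by one position. This gives
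$$E\operatorname{tr}(Z'^*Z')^p\le M^2\beta^{2p}E\operatorname{tr}(\Xi^T\Xi\,\Xi'^T\Xi')^p\le M^2L\,\beta^{2p}E\|\Xi\Xi'^T\|^{2p}.$$

Given $\Xi'$, the matrix $\Xi\Xi'^T$ is distributed as an $L\times L$ standard Gaussian matrix times $(\Xi'\Xi'^T)^{1/2}$. So the last expectation is at most $(C(L+p)(b+p))^p$.

Take $p=\lceil\log(M^2L)\rceil$. Since $M=\binom{n+\ell}\ell$, we have $p\le C\min\{n,\ell\log n\}$. Thus $E\|Z'\|\le C\beta\sqrt{Ln\log n}$, which proves (6). □

## B Proof of Lemma 2.4

We first prove the approximation result for positive semidefinite functions (B.1). We deduce that a random form has no good certificate (B.2), and then convert this into a bound on the width (B.3). In this appendix, $\lesssim$ hides powers of $\log s$.

### B.1 Random restrictions of positive semidefinite functions

For a random matrix $R$, write $\|R\|_2=(E\|R\|_F^2)^{1/2}$. The trace norm of a matrix is $\|\cdot\|_{\rm tr}$.

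**Lemma B.1.** *Let $G$ be uniform on $\{\pm1\}^N$, and let $Q(G)$ be any function with values in the positive semidefinite $M\times M$ matrices. Let $A$ be an independent uniformly random subset of $\{1,\dots,N\}$, and put $Q_A=E[Q\mid A,G_A]$. Let $J\ge2$ be a power of two and $D=32J\log_2^2J$.*

*Then for each $A$ there is a sum $S_A$ of squares of symmetric polynomial matrices of degree at most $D$ in $G_A$, such that*
$$E\|Q_A-S_A\|_{\rm tr}\le15\sqrt M\,(0.8)^J\|Q\|_2.$$

The plan is to average out the coordinates a few at a time. At each step we keep the square of the averaged square root, and start again with the conditional variance, whose norm is smaller by a constant factor. Pieces that later reveal a high degree are also restarted.

*Proof.* **Step 1: variance contracts.** For $V,V'\succeq0$ we have the Powers–Størmer type inequality
$$\operatorname{tr}(V-V')^4\le\|V^2-V'^2\|_F^2.$$
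Indeed, if $a$ is a unit eigenvector of $V-V'$ with eigenvalue $t$, then $|a^T(V^2-V'^2)a|=|t|\,a^T(V+V')a\ge t^2$. Now square and sum over an eigenbasis.

Let $R\succeq0$ be random, let $V=R^{1/2}$, and let $F=E[V^2\mid\mathcal F]-E[V\mid\mathcal F]^2$ for some $\sigma$-algebra $\mathcal F$. If $R'=V'^2$ is a conditionally independent copy, then $F=\frac12E[(V-V')^2\mid\mathcal F]$. Since $\operatorname{tr}RR'\ge0$,
$$\|F\|_2^2\le\tfrac14E\|R-R'\|_F^2\le\tfrac12\|R\|_2^2.\tag{8}$$

**Step 2: the decomposition.** Give the coordinates independent clocks $\tau_e$, uniform on $\{1,\dots,4J\}$. Let $A_t=\{e:\tau_e>t\}$ and $\omega_t=(A_t,G_{A_t})$. The sequence $(\omega_t)$ is a Markov chain, and we may take $A=A_{2J}$. Put $I=\log_2J$ and $a_i=4\cdot2^ii^2$ for $0\le i\le I$.

We construct positive semidefinite functions $R_t(\omega_t)$ recursively, starting with $R_0=Q$. For $t<J$ and $u>t$, expand in the coordinates removed between these two times:
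$$R_t^{1/2}=\sum_{\beta\subseteq A_t\setminus A_u}V_{t,u,\beta}\,G^\beta.$$
The symmetric matrices $V_{t,u,\beta}$ depend only on $A_t$ and $\omega_u$. Say that $\beta$ *passes test $i$* if at most $a_i$ of its elements have $\tau_e\le t+2^i$.

For $u=t+2^i$, let $W_{t,i}$ be the sum of $V_{t,u,\beta}^2$ over the $\beta$ that pass tests $0,\dots,i$. Let $F_{t,i}$ be the sum over those that pass tests $0,\dots,i-1$ and fail test $i$. With $W_{t,-1}=R_t$, Parseval's identity gives
$$E[W_{t,i-1}\mid\tau,G_{A_u}]=W_{t,i}+F_{t,i}.\tag{9}$$
For $1\le u<2J$, define
$$R_u=\sum_{0\le t<J,\ 0\le i\le I:\ t+2^i=u}E[F_{t,i}\mid\omega_u].$$

Condition (9) on $\omega_{2J}$ and sum over $i$ and $t<J$. Each $F_{t,i}$ is a function of the chain up to time $t+2^i$. By the Markov property, the terms $F_{t,i}$ therefore add up to $\sum_{u\ge1}E[R_u\mid\omega_{2J}]$. Cancelling common terms leaves
$$Q_A=\sum_{t<J}E[W_{t,I}\mid\omega_{2J}]+\sum_{u=J}^{2J-1}E[R_u\mid\omega_{2J}].\tag{10}$$

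**Step 3: the remainders decay.** Since $a_0=0$, the matrix $F_{t,0}$ is a conditional variance of $R_t^{1/2}$. By (8), $\|F_{t,0}\|_2\le2^{-1/2}\|R_t\|_2$.

Let $i\ge1$ and $u=t+2^i$. Given $A_t$ and $\omega_u$, the clocks in $A_t\setminus A_u$ are independent and uniform on $\{t+1,\dots,u\}$. A set $\beta$ contributes to $F_{t,i}$ only if $|\beta|>a_i$ and at most $a_{i-1}$ of its clocks lie in the first half of this interval. By Hoeffding's inequality, this has probability at most
$$\exp\big(-2(a_i/2-a_{i-1})^2/a_i\big)\le\exp(-2\cdot2^i).$$
Consequently,
$$0\preceq E[F_{t,i}\mid A_t,\omega_u]\preceq e^{-2\cdot2^i}E[R_t\mid A_t,\omega_u].$$
Since $2^{-1/2}/0.8+\sum_{i\ge1}(e^{-2}/0.8)^{2^i}<1$, induction gives $\|R_u\|_2\le(0.8)^u\|Q\|_2$. In particular,
$$E\operatorname{tr}R_u\le\sqrt M(0.8)^u\|Q\|_2.\tag{11}$$

**Step 4: the retained pieces have low degree.** In $W_{t,I}$, replace each $V_{t,t+J,\beta}$ by its part of degree at most $D=8a_I$ in $G$. Call the result $W_t'$.

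A Fourier coefficient of $R_t^{1/2}$ is discarded only if its index set has more than $D$ elements, of which at most $D/8$ have clocks in $(t,t+J]$. Given $A_t$, each clock falls in this interval independently with probability at least $1/4$. So each coefficient is discarded with probability at most $e^{-D/32}\le e^{-J}$. By Parseval and Cauchy–Schwarz,
$$E\|W_{t,I}-W_t'\|_{\rm tr}\le2e^{-J/2}E\operatorname{tr}R_t.$$

Set $S_A=\sum_{t<J}E[W_t'\mid\omega_{2J}]$. Given $A$, the law of $(\tau,G_{A^c})$ does not depend on $G_A$. Hence $S_A$ is a sum of squares of the required form. By (10) and (11), the error is at most $\sqrt M\|Q\|_2\big(10e^{-J/2}+5(0.8)^J\big)$. □

### B.2 A lower bound for random forms

Let $N=\binom sd$. For $G\in\mathbb R^N$, write $G(z)=\sum_{|e|=d}G_ez^e$ and
$$\operatorname{val}_r(G)=\min\{t:t-G\in\Sigma_{s,r}\}.$$
This is nonnegative. It is finite for $r\ge d$, because $1\pm z^e=\frac12(1\pm z^e)^2$.

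**Theorem B.2.** *For $d\le r\le s$ and $G$ uniform on $\{\pm1\}^N$,*
$$\big(E\operatorname{val}_r(G)^2\big)^{1/2}\gtrsim s^{3d/4}r^{1/2-d/4}.$$

*Proof.* Call the left side $\theta$. Let $v(z)$ be the vector of the $M\le(s+1)^r$ multilinear monomials of degree at most $r$. Choose $Q(G)\succeq0$ with
$$\operatorname{val}_r(G)-G(z)=v(z)^TQ(G)v(z).$$
Averaging over $z$ gives $\operatorname{tr}Q=\operatorname{val}_r(G)$, so $\|Q\|_2\le\theta$.

Apply Lemma B.1 with $C_0\log M\le J\le2C_0\log M$, for a large constant $C_0$. By Markov's inequality, we can fix a set $A$ with $|A|\ge N/2$ such that $\mathcal E(G)=\|Q_A-S_A\|_{\rm tr}$ satisfies
$$\|\mathcal E\|_1\le60\sqrt M(0.8)^J\theta\le\theta.$$
The nonnegative polynomial $\operatorname{tr}S_A$ has degree at most $2D$ and mean at most $2\theta$. By (2), $\|\mathcal E\|_2\le3e^{2D}\theta$. Let $q=40D/J$ and $q'=q/(q-1)$. Interpolation gives
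$$\|\mathcal E\|_{q'}\le\|\mathcal E\|_1^{1-2/q}\|\mathcal E\|_2^{2/q}\le C\sqrt Me^{-J/10}\theta.\tag{12}$$

Define $\epsilon\in(0,1)$ by $\epsilon^{-2}=6q\sqrt N(2D)^{d/2-1}$. Following [4], consider
$$\Lambda(G,z)=\sum_{\beta\subseteq A,\ |\beta|\le2D}\ \prod_{e\in\beta}\epsilon G_ez^e,\qquad\mathcal M(G)=E_z\big[\Lambda(G,z)v(z)v(z)^T\big].$$
For fixed $z$, integrating a polynomial of degree at most $2D$ in $G_A$ against $\Lambda$ gives its mean under independent signs with means $\epsilon z^e$. Therefore
$$E\langle\mathcal M,S_A\rangle\ge0.\tag{13}$$

Each entry of $\mathcal M$ has the form $\mu_U(G)=\sum\epsilon^{|\beta|}G^\beta$, where the sum is over those $\beta$ in $\Lambda$ with $\prod_{e\in\beta}z^e=z^U$. By (2), the number of such $\beta$ of size $j\ge1$ is at most
$$\frac1{j!}E_z\Big|\sum_{|e|=d}z^e\Big|^j\le\frac{(j^{d/2}\sqrt N)^j}{j!}\le\big(3j^{d/2-1}\sqrt N\big)^j.$$
By (2) again and the choice of $\epsilon$, we get $\|\mu_U\|_q^2\le\sum_{j\ge0}2^{-j}=2$. Hölder's inequality and (12) now give, for $C_0$ large,
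$$|E\langle\mathcal M,Q_A-S_A\rangle|\le\sqrt2M\|\mathcal E\|_{q'}\le\theta.\tag{14}$$

Finally, since $\mathcal M$ depends only on $G_A$,
$$E\langle\mathcal M,Q_A\rangle=E\big[\Lambda(G,z)(\operatorname{val}_r(G)-G(z))\big]=E[\mu_\emptyset\operatorname{val}_r]-\epsilon|A|\le\sqrt2\,\theta-\epsilon N/2.$$
Together with (13) and (14), this gives $\theta\ge\epsilon N/5$. The theorem follows because $D\lesssim r$ and $q\lesssim1$. □

### B.3 From random forms to the width

For an origin-symmetric convex body $Z\subset\mathbb R^N$, let $\|\cdot\|_Z$ be its norm and $\ell(Z)=(E\|\gamma\|_Z^2)^{1/2}$. Let $\operatorname{vr}(Z)$ be the radius of a ball of the same volume. We write $|\cdot|$ for volume and use the following classical results; see [3, 21, 23].

(a) $\sqrt N/\ell(Z)\le\operatorname{vr}(Z)\le Cw(Z)/\sqrt N$ (Jensen, Urysohn).

(b) For a subspace $F$, $|Z|\le|P_FZ|\,|Z\cap F^\perp|\le2^N|Z|$ (Rogers–Shephard).

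(c) A convex body $K\subset\mathbb R^N$ with barycenter $0$ satisfies $|K-K|\le4^N|K|\le8^N|K\cap-K|$ (Rogers–Shephard, Milman–Pajor).

(d) The projection of $L^2(\gamma;\|\cdot\|_Z)$ onto the linear functions of $\gamma$ has norm at most $C\log(N+1)$ (Pisier).

*Proof of Lemma 2.4.* Write $K=K_{s,r}$. Let $F$ be the span of the $N=\binom sd$ monomials of degree $d$. Its complement $F^\perp$ among mean-zero polynomials of degree at most $d$ has dimension $N'\le Cs^{d-1}$.

The body $K$ is invariant under permutations and sign changes of the variables, so its barycenter is $0$. It contains each $\pm z^e$, hence the ball of radius $(N+N')^{-1/2}$. By (2), it lies in the ball of radius $e^d$.

**Step 1: invariant symmetric bodies.** Let $Z\subset F$ be an origin-symmetric convex body that is invariant under the same group. Let $\zeta(\gamma)\in Z$ be the almost surely unique maximizer of $\langle\gamma,\cdot\rangle$. The matrix $E\zeta\gamma^T$ commutes with the group. Sign changes force it to be diagonal, and permutations force it to be scalar. Its trace is $w(Z)$, so the linear part of $\zeta$ is $(w(Z)/N)\gamma$. By (d),
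$$w(Z)\,\ell(Z)\lesssim N.\tag{15}$$

**Step 2: the top degree.** Let $Z_0=K\cap(-K)\cap F$ and $Z_1=P_F(K-K)$. We have $\|G\|_{Z_0}\ge\operatorname{val}_r(G)$. By Jensen's inequality, Gaussian coefficients dominate sign coefficients up to a constant. Theorem B.2 and (15) therefore give
$$w(Z_0)\lesssim s^{d/4}r^{d/4-1/2}.$$

By (b) and (c),
$$|Z_1|\,|(K-K)\cap F^\perp|\le16^{N+N'}|Z_0|\,|P_{F^\perp}(K\cap-K)|.$$
The two volumes in $F^\perp$ have ratio at most $(e^d\sqrt{N+N'})^{N'}\le C^N$. Hence $\operatorname{vr}(Z_1)\le C\operatorname{vr}(Z_0)$. Using (15) and (a),
$$w(P_FK)\le w(Z_1)\lesssim\sqrt N\operatorname{vr}(Z_1)\lesssim w(Z_0)\lesssim s^{d/4}r^{d/4-1/2}.\tag{16}$$

**Step 3: the lower degrees.** For $p\in K$, write $1+p=\sum_{l=0}^dp_l$, where $p_l$ is homogeneous of degree $l$. Introduce $d$ new signs $z'$ and put
$$t=2+\frac{z_1'+\dots+z_d'}d\in[1,3],\qquad p'(z,z')=\sum_{l=0}^dt^{d-l}p_l(z).$$
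For fixed $z'$, the function $t^{-d}p'$ is the average of $1+p$ under independent random sign changes of mean $1/t$. So it belongs to $\Sigma_{s,r}$. The indicator of a value of $z'$ has degree $d$ and equals its own square. Hence $p'\in\Sigma_{s+d,r+d}$.

Also $\deg p'\le d$ and $Ep'=Et^d$, so $p'/Et^d-1\in K_{s+d,r+d}$. For $|e|=l$, the coefficient of $z^ez_1'\cdots z_{d-l}'$ in $p'$ is $(d-l)!\,d^{l-d}\hat p(e)$. Thus $K$ is contained in the image of the top-degree projection of $K_{s+d,r+d}$ under a linear map of norm at most $C$. Sudakov–Fernique and (16), applied to $K_{s+d,r+d}$, complete the proof. □

## C Proofs of Theorem 3.1 and Proposition 3.2

Let $\varphi(x)$ be the vector of orthonormal product Legendre polynomials of degree at most $d$. We identify polynomials with their coefficients in this basis, so that $g(x)=\langle g,\varphi(x)\rangle$. We write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the inner product and norm obtained by averaging over the sample.

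**Lemma C.1.** *For every seminorm $\nu$ on $P_{n,d}$,*
$$E\,\nu\Big(\sum_{i=1}^m\xi_i\varphi(X_i)\Big)\lesssim\sqrt{m+n^{d-1}}\ E\,\nu(\gamma).$$

*Proof.* Split $\varphi=\varphi'+\varphi''$, where $\varphi''$ consists of the multilinear monomials of degree $d$. Then $\varphi'$ has at most $Cn^{d-1}$ nonzero coordinates, each bounded by $C$.

For independent positive semidefinite $M\times M$ matrices $W_i$, one has [27]
$$E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_iEW_i\Big\|+C\log(2M)\,E\max_i\|W_i\|.$$
So both $\sum_i\varphi'(X_i)\varphi'(X_i)^T$ and $\sum_i\xi_i^2\varphi'(X_i)\varphi'(X_i)^T$ have expected norm at most
$$2m+Cn^{d-1}\log n\log(2m)\lesssim m+n^{d-1}.$$
Given the $X_i$, the first matrix is the covariance of the Gaussian vector $\sum_i\xi_i\varphi'(X_i)$. This proves the bound for $\varphi'$.

For a uniformly random set $S$ of variables, let $\varphi_S''$ keep the monomials with exactly one variable in $S$. Then $\varphi''=(2^d/d)E_S\varphi_S''$, so it suffices to treat a fixed $S$. Condition on the $\xi_i$ and on the features outside $S$. The sum $\sum_i\xi_i\varphi_S''(X_i)$ is then linear in the independent, symmetric, bounded variables $X_{ij}$, $j\in S$. By contraction, we may replace these by standard Gaussians at the cost of a constant. The resulting covariance is block diagonal, and each block is three times a principal submatrix of the second matrix above. This proves the bound for $\varphi''$. □

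*Proof of Theorem 3.1.* (i) We use a variant of the small-ball argument of [20]. Let $\mathcal D$ be the set of differences of two elements of the unit ball of $\mathcal C_r$. Put
$$U=\sup_{h\in\mathcal D}\Big|\frac1m\sum_i|h(X_i)|-E|h(X)|\Big|,\qquad U'=\sup_{h\in\mathcal D}\langle\xi,h\rangle_m.$$
Lemma C.1 and Theorem 2.1 give $EU'\lesssim\rho$. Symmetrization and contraction then give $EU\lesssim\rho$. So $U,U'\lesssim\rho$ with probability at least $0.99$. We work on this event.

Polynomials of degree at most $d$ satisfy $E|h(X)|\ge c_1\|h\|$, with $c_1$ independent of $n$ [10]. By homogeneity, for all $g,g'\in\mathcal C_r$,
$$c_1\|g-g'\|\le\|g-g'\|_m+U\max\{\|g\|,\|g'\|\}.\tag{17}$$
The hypothesis on $\rho$ ensures $U\le c_1/2$. Taking $g'=0$ shows that the loss is coercive on $\mathcal C_r$, so a minimizer exists.

Let $\tilde g$ be any minimizer and $t=\|\tilde g-f\|$. Comparing its loss with that of $f$ gives
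$$\|\tilde g-f\|_m^2\le2\sigma\langle\xi,\tilde g-f\rangle_m\le2\sigma U'(\|f\|+t).$$
With (17), this yields $t^2\le C\sigma U'(\|f\|+t)+CU^2\|f\|^2$, and (i) follows.

(ii) Adding an affine function preserves $\mathcal C_r$, so we may assume $f=0$. The upper bound is then part (i). For the lower bound, assume $\sigma>0$. Since $\tilde g$ is a least squares fit over a cone,
$$\|\tilde g\|_m^2=\sigma\langle\xi,\tilde g\rangle_m\le\sigma U'\|\tilde g\|,\qquad\|\tilde g\|_m\|g\|_m\ge\sigma\langle\xi,g\rangle_m\quad(g\in\mathcal C_r).\tag{18}$$

Let $T$ be the component of $\sum_i\xi_i\varphi(X_i)$ in $\mathcal T$, and put $N=b^d$. Then $\langle\xi,T\rangle_m=\|T\|^2/m$. This is a nonnegative polynomial of bounded degree in the log-concave vector $(X,\xi)$, and its mean is $N$. By the Carbery–Wright inequality [10], it is at least $cN$ with probability $0.99$.

Direct computation, together with Lemmas 2.3 and C.1, gives
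$$E\|T\|_m^2\le mN+CN^2,\quad E\|q_0\|_m^2\le n,\quad E\langle\xi,q_0\rangle_m^2\le\frac nm,\quad E\lambda(T)\lesssim N\sqrt{\frac m{n\Delta}}.$$
Take $g=T+\lambda(T)q_0\in\mathcal C_r$, and recall that $n^{5/2}\le\Delta\le\min\{m,n^d\}$. By Markov's inequality, with probability at least $0.95$,
$$\langle\xi,g\rangle_m\ge cN,\qquad\|g\|_m\lesssim N\sqrt{m/\Delta}.$$
The second inequality in (18) gives $\|\tilde g\|_m\gtrsim\sigma\sqrt{\Delta/m}$. Since $U'\lesssim\sqrt{\Delta/m}$, the first gives $\|\tilde g\|\gtrsim\sigma\sqrt{\Delta/m}$. □

*Proof of Proposition 3.2.* For any two polynomials from Proposition 2.2, the laws of the data have Kullback–Leibler divergence at most $2m/\sigma^2$. There are $\exp(cn^d)$ such polynomials, at pairwise distance at least $c$. The claim follows from Fano's inequality. □
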